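# Sharp inner tolerances for proximal gradient methods with row-norm penalties on the Stiefel manifold

Claude

*Autonomous unpublished manuscript*

**Abstract:** The manifold proximal gradient method (ManPG) and its Barzilai–Borwein variant obtain each step $V$ from a dual equation with residual $E$. Tang and Chen left open whether their guarantees for exact solves extend to relative tests such as $\|E\|\le\sigma\min\{\|V\|,1\}$. We settle this for penalties equal to $\mu$ times a sum of row norms on $\mathrm{St}(n,r)$. Let $\rho$ be the modulus of smoothness of the row norm and $t$ the proximal parameter. Among residuals with $\|E\|\le\min\{\|V\|,1\}$, the condition $\mu t\sqrt n\,\rho(\|E\|)\le\frac12\|V\|^2$ preserves global convergence and $O(\epsilon^{-2})$ complexity. For $r\ge2$, $n\ge2r+4$ and small steps, it is necessary in the worst case, up to an absolute constant. The linear test therefore works on the sphere, and for the $\ell_{2,1}$ penalty with small $\sigma$, but fails for the $\ell_1$ penalty with every $\sigma>0$. For $\ell_q$ row norms with $1\le q<2$, the critical tolerance is of order $\|V\|^{2/q}$, and no rule for the safeguarded proximal parameter or the damping factor improves this order against worst-case inner solutions. For $q=1$, a single $3\times2$ sparse PCA problem shows this.

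**Keywords:** Stiefel manifold; proximal gradient method; inexact subproblem; modulus of smoothness; lower bound

**Mathematics Subject Classification:** 65K05, 90C26, 90C30

## 1. Introduction

Sparse principal component analysis, compressed modes and feature selection lead to problems on $\mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\}$ of the form

$$\min_{X\in \mathrm{St}(n,r)}F(X):=f(X)+h(X),\tag{1}$$

with $f$ smooth and $h$ convex. In these applications $h$ is a *row-norm penalty*,

$$h(X)=\mu\sum_{i=1}^n\psi(X_{i\cdot}),\tag{2}$$

where $\mu>0$ and $\psi$ is a norm on $\mathbb R^r$. The choices $\psi=\|\cdot\|_1$ and $\psi=\|\cdot\|_2$ give the $\ell_1$ and $\ell_{2,1}$ penalties.

ManPG [2] minimizes a proximal model on the tangent space and retracts the result. The BB-ManPG method of Tang and Chen [1] selects the proximal parameter by a Barzilai–Borwein rule [3] and uses the nonmonotone line search of [4]. Its analysis requires exact subproblem solutions, whereas an implementation stops at a step $V$ with a nonzero dual residual $E$. Tang and Chen leave the inexact theory open. As ingredients they suggest a primal feasibility or model-decrease condition and a forcing test such as

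$$\|E\|\le\sigma\min\{\|V\|,1\},\qquad \sigma\in(0,1);\tag{3}$$

see [1, Remark 2 and Section 6]. We determine how much a test on the residual can achieve by itself.

Several sufficient conditions are known. Huang and Wei [5] combine inexact solves with model decrease, and Huang, Wei, Gallivan and Van Dooren [6] use a residual tolerance of the order of the squared step. Zheng et al. [7] use primal–dual tests, while Jiang et al. [8] and Zhang [9] set tolerances from earlier iterates. For a general Lipschitz penalty, the available bound on the error in the step is $O(\|E\|^{1/2})$ [9, Lemma 3.1], which leads to the requirement $\|E\|=O(\|V\|^2)$. We know of no earlier result showing that this accuracy is needed.

The closest work on the role of the penalty concerns other algorithms. Multipliers have a closed form for the $\ell_{2,1}$ penalty [10], and homogeneity removes the inner solve on the sphere [11]. Si, Deng and Huang [12] analyze a Riemannian ADMM under a regularity assumption on the normal components of subgradients. They verify it for $\ell_{2,1}$, with a constant of order $\mu\sqrt n$, and show that $\ell_1$ violates it when $r\ge2$. The same distinction appears below, where the iteration itself fails and the threshold is found for every row norm.

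Our contributions are the following.

(i) For every convex Lipschitz $h$, a test on one second difference of $h$ gives global convergence and $O(\epsilon^{-2})$ outer iterations. For (2), the test holds whenever

$$\|E\|\le\min\{\|V\|,1\},\qquad \mu t\sqrt n\,\rho(\|E\|)\le\tfrac12\|V\|^2,\tag{4}$$

where $\rho$ is the modulus of smoothness of $\psi$ (Theorems 1 and 2).

(ii) Let $r\ge2$ and $n\ge2r+4$. Any tolerance $\eta\le\|V\|\le1/10$ with $\mu t\sqrt n\,\rho(\eta)>1152\|V\|^2$ lets the line search break down on some quadratic $f$ (Theorem 3). For $\ell_1$, the obstruction also occurs near nondegenerate stationary points with a partly zero row (Proposition 1).

(iii) For $\psi=\|\cdot\|_q$ with $1\le q<2$, tolerances of larger order than $\|V\|^{2/q}$ admit inner solutions that keep the iterates away from all stationary points. This holds however the safeguarded proximal parameter and the damping factor in $[0,1]$ are chosen (Theorem 4).

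Projecting $V$ onto the tangent space changes none of these conclusions.

Section 2 contains the geometric estimates, and Section 3 states the inexact algorithm. Section 4 proves convergence, Section 5 gives the lower bounds, and Section 6 discusses their scope.

## 2. Preliminaries

Write $\mathcal M=\mathrm{St}(n,r)$, and let $\|\cdot\|$ be the Frobenius or Euclidean norm. The normal space at $X$ is $\{XS:S=S^\top\}$, and the tangent projector is $\mathrm{Proj}_X(\xi)=\xi-\frac12X(X^\top\xi+\xi^\top X)$. A point $X\in\mathcal M$ is *stationary* if $0\in\mathrm{Proj}_X(\nabla f(X)+\partial h(X))$. At such a point, $F$ has nonnegative one-sided derivatives along smooth curves in $\mathcal M$.

In a polar decomposition $B=YR$, with $Y\in\mathcal M$ and $R\succeq0$, the factor $Y=\mathrm{polar}(B)$ is a nearest point of $\mathcal M$ to $B$ [14, Chapter 8]. We need the usual retraction bounds for directions that may not be tangent.

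**Lemma 1.** *If $X\in\mathcal M$ and $X+\xi=YR$ is a polar decomposition, then*

$$\|R-I\|\le\|\xi\|,\qquad\|Y-X\|\le2\|\xi\|,\qquad\|Y-X-\mathrm{Proj}_X(\xi)\|\le3\|\xi\|^2.$$

*Proof.* Put $S=R-I$. The nearest-point property gives $\|S\|=\|X+\xi-Y\|\le\|\xi\|$, which implies the first two bounds. Let $K=\frac12(X^\top\xi+\xi^\top X)$, so that $\|K\|\le\|\xi\|$. From $R^2=I+2K+\xi^\top\xi$ we get $2(S-K)=\xi^\top\xi-S^2$, and hence $\|S-K\|\le\|\xi\|^2$. Finally, $Y-X-\mathrm{Proj}_X(\xi)=Y(K-S)+(X-Y)K$. ∎

Define the second difference of $h$ and the modulus of smoothness of $\psi$ by

$$\Delta(Z,N)=h(Z+N)+h(Z-N)-2h(Z),$$

$$\rho(s)=\max\{\psi(x+sy)+\psi(x-sy)-2\psi(x):\ x,y\in\mathbb R^r\text{ orthonormal}\},$$

with $\rho\equiv0$ when $r=1$. This is the classical modulus [13] with a Euclidean normalization. It is convex and nondecreasing on $[0,\infty)$, and $\rho(0)=0$. In particular, $\rho(\lambda s)\le\lambda\rho(s)$ for $\lambda\in[0,1]$. Part (b) below is a version of its familiar doubling property.

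**Lemma 2.**

*(a) If $x\neq0$ and $\|d\|\le\|x\|/2$, then $\psi(x+d)+\psi(x-d)-2\psi(x)\le\frac12\|x\|\,\rho(2\|d\|/\|x\|)$.*

*(b) For integers $k\ge1$ and $s\in[0,1]$, we have $\rho(ks)\le2k^2\rho(s)$.*

*(c) For the penalty (2), any $Z\in\mathbb R^{n\times r}$ and any $E\in\mathbb R^{r\times r}$ with $\|E\|\le1$,*

$$\Delta(Z,ZE/2)\le\tfrac12\mu\sqrt n\,\|Z\|_{\rm op}\,\rho(\|E\|).$$

*Proof.* (a) Scale so that $\|x\|=1$, and write $d=\lambda x+d'$ with $d'\perp x$ and $|\lambda|\le\frac12$. Apply the triangle inequality to $x\pm d=(\frac12\pm\lambda)x+\frac12(x\pm2d')$ and add the two results.

(b) For orthonormal $x,y$, put $a_j=\psi(x+jsy/2)$. Since $\|x+jsy/2\|\ge1$, part (a) and convexity of $\rho$ give $a_{j+1}+a_{j-1}-2a_j\le\rho(s)/2$. Now

$$a_{2k}+a_{-2k}-2a_0=\sum_{|j|<2k}(2k-|j|)(a_{j+1}+a_{j-1}-2a_j),$$

and the weights sum to $4k^2$.

(c) Assume $E\ne0$. Zero rows contribute nothing. By (a), a nonzero row $z_i$ contributes at most

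$$\frac\mu2\|z_i\|\,\rho\Big(\frac{\|z_iE\|}{\|z_i\|}\Big)\le\frac\mu2\,\frac{\|z_iE\|}{\|E\|}\,\rho(\|E\|).$$

Sum over $i$ and use $\sum_i\|z_iE\|\le\sqrt n\,\|Z\|_{\rm op}\|E\|$. ∎

For $r\ge2$ and $\psi=\|\cdot\|_q$, we have, as $s\downarrow0$,

$$\rho(s)\asymp s^{\min\{q,2\}}\quad(1\le q<\infty),\qquad\rho(s)\asymp s\quad(q=\infty).\tag{5}$$

The upper bounds follow from Lipschitz continuity when $q\in\{1,\infty\}$. For other $q$ they follow because $\nabla\psi$ is locally Hölder of order $\min\{q-1,1\}$ away from the origin. For the lower bounds, take $(x,y)=(e_1,e_2)$ if $q\le2$, and $x,y=(e_1\pm e_2)/\sqrt2$ if $q>2$. More explicitly, $\rho(s)=2(\sqrt{1+s^2}-1)\le s^2$ for $q=2$, and $2\sqrt{r-1}\,s\le\rho(s)\le2\sqrt r\,s$ for $q=1$.

## 3. The inexact BB-ManPG algorithm

### 3.1. Candidate steps

For $X\in\mathcal M$ and $t>0$, the exact ManPG step $V^*$ minimizes $\langle\nabla f(X),V\rangle+\|V\|^2/(2t)+h(X+V)$ over tangent $V$. The inner solver of [1, 2] works with a symmetric multiplier $\Lambda$ and the matrices

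$$V=\mathrm{prox}_{th}\big(X-t(\nabla f(X)-2X\Lambda)\big)-X,\qquad E=X^\top V+V^\top X.\tag{6}$$

We call such a $V$ a *candidate*. By the optimality condition of the proximal map, $V$ is a candidate if and only if

$$\mathrm{Proj}_X\big(\nabla f(X)+W+V/t\big)=0\quad\text{for some }W\in\partial h(X+V).\tag{7}$$

A candidate equals $V^*$ exactly when $E=0$. Its tangent and normal parts are $U=\mathrm{Proj}_X(V)$ and $N=XE/2$, and they satisfy

$$\|V\|^2=\|U\|^2+\tfrac14\|E\|^2,\qquad\langle\nabla f(X)+W,U\rangle=-\|U\|^2/t.\tag{8}$$

The *trial point* is $Y(\alpha)=\mathrm{polar}(X+\alpha V)$. The *projected variant* uses $Y(\alpha)=\mathrm{polar}(X+\alpha U)$ instead. Every result below holds for both variants.

### 3.2. The inner test and the algorithm

We propose to accept a candidate when

$$\|E\|\le\|V\|\qquad\text{and}\qquad4t\,\Delta(X,N)\le\|V\|^2.\tag{9}$$

This costs two extra evaluations of $h$ and needs no Lipschitz constant. For row-norm penalties, Lemma 2(c) shows that (4) implies (9).

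**Algorithm 1** (inexact BB-ManPG). Fix $X_0\in\mathcal M$, $\gamma,\delta\in(0,1)$, a window length $M\ge1$, a Lipschitz constant $L$ of $\nabla f$, $t_{\max}\ge1/L$, $\epsilon\ge0$, and an inner test. For $k=0,1,\dots$:

1. Choose $t_k\in[1/L,t_{\max}]$.
2. Obtain a candidate $V_k$ at $(X_k,t_k)$ that passes the inner test. Stop if $\|V_k\|/t_k\le\epsilon$.
3. With $\bar F_k=\max_{0\le j\le\min(k,M-1)}F(X_{k-j})$, let $\alpha_k$ be the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ such that
$$F(Y(\alpha))\le\bar F_k-\frac{\delta\alpha}{2t_k}\|V_k\|^2.\tag{10}$$
4. Set $X_{k+1}=Y(\alpha_k)$.

The method of [1] takes $t_0=1/L$ and then uses safeguarded Barzilai–Borwein quotients in step 1. Our analysis allows any choice in the interval.

## 4. Convergence analysis

**Assumption 1.** *The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb R^{n\times r}$, and $h$ is convex and $H$-Lipschitz.*

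This assumption is in force from now on. Put $G=\max_{\mathcal M}\|\nabla f\|$, $c=2L+3(G+H)$ and $F^*=\min_{\mathcal M}F$.

### 4.1. Global convergence

The key estimate is that inexactness costs only a second difference of $h$ in the normal direction.

**Lemma 3.** *For every candidate and every $\alpha\in(0,\frac12]$,*

$$F(Y(\alpha))\le F(X)-\alpha\big(\|U\|^2/t-\Delta(X,N)\big)+c\alpha^2\|V\|^2.$$

*Proof.* With $W$ from (7), the subgradient inequality gives $h(X+V)\le h(X+N)+\langle W,U\rangle$. The point $X+U/2$ is the midpoint of $X+V$ and $X-N$, so

$$2h(X+U/2)-2h(X)\le\langle W,U\rangle+\Delta(X,N).$$

By convexity, $h(X+\alpha U)-h(X)\le\alpha\big(\langle W,U\rangle+\Delta(X,N)\big)$. Lemma 1 gives

$$h(Y(\alpha))\le h(X+\alpha U)+3H\alpha^2\|V\|^2,$$

$$f(Y(\alpha))\le f(X)+\alpha\langle\nabla f(X),U\rangle+(3G+2L)\alpha^2\|V\|^2.$$

Add these bounds and use (8). ∎

**Lemma 4.** *Under the inner test (9), every line search terminates, and*

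$$F(X_{k+1})\le\bar F_k-C_0\Big(\frac{\|V_k\|}{t_k}\Big)^2,\qquad C_0=\frac{\gamma\delta(1-\delta)}{4c}.\tag{11}$$

*Proof.* By (8) and (9), $\|U\|^2/t-\Delta(X,N)\ge\|V\|^2/(2t)$. Let $\bar\alpha=(1-\delta)/(2ct_k)$, which is at most $1/4$ because $ct_k\ge2$. Lemma 3 shows that every $\alpha\le\bar\alpha$ satisfies (10). Hence $\alpha_k\ge\gamma\bar\alpha$, and (10) gives (11). ∎

**Theorem 1.** *Run Algorithm 1 with $\epsilon=0$ and the inner test (9), or with (4) if $h$ has the form (2). Either it stops at a stationary point, or $V_k\to0$ and every accumulation point of $\{X_k\}$ is stationary.*

*Proof.* If $V_k=0$, then $X_k$ is stationary by (7). For an infinite run we use the argument of [4], as in [1]. By (11), $\bar F_k$ decreases to a limit $\bar F$. Choose $\ell(k)\in\{k+1,\dots,k+M\}$ with $F(X_{\ell(k)})=\bar F_{k+M}$.

Suppose that $F(X_{\ell(k)-j})\to\bar F$, which holds for $j=0$. Then (11) and $t_k\le t_{\max}$ give $V_{\ell(k)-j-1}\to0$. Lemma 1 and uniform continuity of $F$ on $\mathcal M$ give $F(X_{\ell(k)-j-1})\to\bar F$. Induction over $j=0,\dots,M-1$ yields $V_k\to0$.

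The subgradients in (7) are bounded, $t_k\ge1/L$, and $\partial h$ has a closed graph. Passing to a subsequential limit in (7) proves stationarity. ∎

### 4.2. Iteration complexity

**Theorem 2.** *With either inner test of Theorem 1 and $\epsilon>0$, Algorithm 1 stops after at most*

$$M\Big(1+\frac{F(X_0)-F^*}{C_0\epsilon^2}\Big)$$

*outer iterations.*

*Proof.* By (11) and monotonicity of $\bar F_k$, each complete block of $M$ iterations lowers $\bar F_k$ by at least $C_0\epsilon^2$. The total decrease is at most $F(X_0)-F^*$. ∎

This bound also removes the factor $Lt_{\max}$ from the exact-solve bound in [1, Theorem 2].

**Remark 1** (comparison with the exact step). Let $Z=X+V$, and let $W^*$ be the subgradient in (7) for $V^*$. Add the inequalities

$$\begin{aligned}h(Z-N)&\ge h(X+V^*)+\langle W^*,U-V^*\rangle,\\ h(X+V^*)&\ge h(Z)+\langle W,V^*-U-N\rangle,\\ h(Z+N)&\ge h(Z)+\langle W,N\rangle.\end{aligned}$$

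Since $\mathrm{Proj}_X(W-W^*)=(V^*-U)/t$, we obtain

$$\|V^*-U\|^2\le t\,\Delta(Z,N)\le tH\|E\|.$$

Thus, at a nonstationary $X$, any inner solver with $E\to0$ passes (9) or (4) after finitely many steps.

Moreover, $\Delta(Z,N)\le\Delta(Z,ZE/2)+H\|VE\|$. Under (4) with $\|V\|\le1$, Lemma 2(c) therefore gives $\|V^*-U\|^2\le(\frac12+tH)\|V\|^2$. In that case the outer stopping test certifies $\|V^*\|/t\le(2+\sqrt{tH})\epsilon$, a bound on the stationarity measure of [1].

## 5. Lower bounds

### 5.1. The threshold for an arbitrary row norm

The next construction arranges the normal part of $V$ so that retraction reverses the motion of some rows. Those rows point in the direction where $\psi$ is least smooth.

**Theorem 3.** *Let $h$ have the form (2), with $r\ge2$ and $n\ge2r+4$. Let $t>0$ and $0<\eta\le v\le1/10$ satisfy*

$$\mu t\sqrt n\,\rho(\eta/6)>16v^2.\tag{12}$$

*This holds in particular if $\mu t\sqrt n\,\rho(\eta)>1152v^2$. Then there are a loss $f(Y)=\|Y-B\|^2/(2t)$ and a nonstationary $X\in\mathcal M$ such that the candidate with $\Lambda=0$ satisfies*

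$$\|V\|=v,\qquad\|E\|\le\eta,\qquad F(Y(\alpha))>F(X)\quad\text{for all }\alpha\in(0,1].$$

*Proof.* The sufficient condition for (12) follows from Lemma 2(b) with $k=6$. Put $s=\eta/6$.

*The row direction.* Take orthonormal $x,y$ attaining $\rho(s)$, and let $u\in\partial\psi(x)$. The two numbers $\psi(x\pm sy)-\psi(x)\mp s\langle u,y\rangle$ sum to $\rho(s)$. Changing the sign of $y$ if necessary, assume that the first is at least $\rho(s)/2$. After an orthogonal change of coordinates in $\mathbb R^r$, we may take $x=e_1$ and $y=e_2$.

Choose $w\in\partial\psi(e_1+se_2)$ and set $g=w_2-u_2$. Since $sw_2\ge\psi(e_1+se_2)-\psi(e_1)$, we have $sg\ge\rho(s)/2$. The function $d(z)=\psi(z)-\langle w,z\rangle$ is nonnegative and vanishes at $e_1+se_2$. Also $d(z)\ge\langle u-w,z\rangle$, with equality at $e_1$. Consequently,

$$d(y_1e_1+y_2e_2)\ge y_1d(e_1)-y_2g,\qquad0\le d(e_1)\le sg.\tag{13}$$

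*The instance.* Let $m=n-r-2\ge n/2$, and let $\mathbf a\in\mathbb R^m$ have all entries equal to $\sqrt{2/m}$. Define

$$X=\frac12\begin{pmatrix}\mathbf a&0\\1&1\\1&-1\\0&1\\0&1\end{pmatrix},\qquad V=\frac12\begin{pmatrix}0&s\mathbf a\\7s/2&7s/2\\-7s/2&7s/2\\0&\beta\\0&-\beta\end{pmatrix}.$$

If $r>2$, append a diagonal block $I_{r-2}$ to $X$ and a zero block to $V$. This block is the same at every trial point, and we omit it from the formulas. Direct calculation gives $X\in\mathcal M$ and

$$E=4s\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\|V\|^2=\tfrac{51}4s^2+\tfrac12\beta^2.$$

Thus $\|E\|=4\sqrt2\,s\le\eta$. Since $s\le v/6$, we can choose $\beta\in(0,1)$ with $\|V\|=v$. The two columns of $V$ are orthogonal, as are those of $U=V-XE/2$. The top block of $U$ is $\frac12(0,-s\mathbf a)$.

Put $Z=X+V$. Choose $W\in\partial h(Z)$ whose first $m$ rows equal $\mu w$, and set $B=Z+tW$. Then $\mathrm{prox}_{th}(X-t\nabla f(X))=\mathrm{prox}_{th}(B)=Z$, so $V$ is the candidate for $\Lambda=0$. Up to a constant,

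$$F(Y)=D(Y)+\frac1{2t}\|Y-Z\|^2,\qquad D(Y)=h(Y)-\langle W,Y\rangle.$$

The function $D$ is a sum of nonnegative row terms. Each term vanishes on positive multiples of the corresponding row of $Z$. At $X$, therefore, only the first $m$ terms can be nonzero.

Let $\Xi$ be the part of $V$ consisting of the two entries $\pm\beta/2$. It is tangent at $X$, and $D$ is locally constant along it. The derivative of $F$ along $\Xi$ is $-\beta^2/(2t)<0$, so $X$ is not stationary.

*The trial points.* Fix $\alpha\in(0,1]$, and let $YR$ be the polar decomposition defining $Y=Y(\alpha)$. The top block of $Y$ has the form $\frac12(y_1\mathbf a,y_2\mathbf a)$. By Lemma 1,

$$|y_1-1|\le3\sqrt2\,\alpha^2v^2\le\alpha/20,\qquad R_{11},R_{22}\in[0.9,1.1].$$

In the unprojected variant, the $(1,2)$ entries of $R^2$ and $YR$ give

$$R_{12}(R_{11}+R_{22})=4\alpha s,\qquad y_1R_{12}+y_2R_{22}=\alpha s.$$

Hence $y_1R_{12}\ge1.7\alpha s$ and $y_2\le-0.6\alpha s$. In the projected variant the right-hand sides are $0$ and $-\alpha s$, and again $y_2\le-0.6\alpha s$. By (13),

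$$d(y_1e_1+y_2e_2)-d(e_1)\ge(0.6-0.05)\,\alpha sg\ge\alpha\rho(s)/4.$$

Summing over the first $m$ rows gives

$$D(Y)-D(X)\ge\mu\sqrt{m/2}\;\alpha\rho(s)/4\ge\alpha\mu\sqrt n\,\rho(s)/8.$$

The quadratic part of $F$ decreases by at most $\|V\|\,\|Y-X\|/t\le2\alpha v^2/t$. Condition (12) now gives $F(Y)>F(X)$. ∎

With $X_0=X$ and $t_0=t$, the first line search never terminates, whatever $M$, $\gamma$ and $\delta$ are. The loss has Lipschitz constant $1/t$, so this is also the first iteration of the method in [1]. Any inner solver that starts at $\Lambda=0$ and stops as soon as its test is met returns this candidate.

Fix $h$, $L$ and $t_{\max}$. Call an inner test *safe* if all line searches terminate and the conclusion of Theorem 1 holds, for every $f$ satisfying Assumption 1 and every run of Algorithm 1.

**Corollary 1.** *Let $h$ have the form (2), with $r\ge2$ and $n\ge2r+4$, and let $0\le\phi(v)\le\min\{v,1\}$. The test $\|E\|\le\sigma\phi(\|V\|)$ is safe for some $\sigma\in(0,1]$ if and only if*

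$$\rho(\phi(v))=O(v^2)\qquad(v\downarrow0).$$

*Proof.* If the condition holds, then $\rho(\phi(v))\le Cv^2$ for some $C$ and all $v>0$, because $\phi\le1$. Since $\rho(\sigma\phi(v))\le\sigma Cv^2$, the test implies (4) for small $\sigma$.

If the condition fails, fix $\sigma$. Lemma 2(b) gives $\rho(\sigma\phi(v))\ge\rho(\phi(v))/(2\lceil1/\sigma\rceil^2)$. Theorem 3 then applies with $t=1/L$, a suitable small $v$, and $\eta=\sigma\phi(v)$. ∎

Combining Corollary 1 with (5) gives Table 1.

**Table 1.** The smallest $p\ge1$ for which $\|E\|\le\sigma\min\{\|V\|,1\}^p$ is safe for some $\sigma>0$, when $\psi=\|\cdot\|_q$, $r\ge2$ and $n\ge2r+4$.

| Row norm | $q=1$ | $1<q<2$ | $2\le q<\infty$ | $q=\infty$ |
|---|---|---|---|---|
| Exponent $p$ | $2$ | $2/q$ | $1$ | $2$ |

For $r=1$ we have $\rho=0$, so (3) is safe for every $\sigma\le1$. For the $\ell_{2,1}$ penalty, (3) is safe when $\sigma^2\mu t_{\max}\sqrt n\le\frac12$. In the dimensions of Theorem 3, it is unsafe when $\sigma^2\mu\sqrt n>1152L$, already with $t_0=1/L$.

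**Remark 2** (the tolerances in [1]). The tightest inner floor reported in [1] is $\|E\|^2\le10^{-13}$. Take the parameters of its largest multi-column experiment: the $\ell_1$ penalty, $(n,r)=(128,4)$, $\mu=0.1$, $L=27$ and $\epsilon=5.12\times10^{-4}$. Condition (12) holds for $t=1/L$, $v=2\times10^{-5}>t\epsilon$ and $\eta=3\times10^{-7}$, and $\eta^2<10^{-13}$. This floor therefore does not exclude breakdown before the outer test is met. Our loss differs from theirs, so we do not claim that this caused the failures for $r>1$ in [1, Table 3].

### 5.2. Nondegenerate sparse solutions

For the $\ell_1$ penalty, the obstruction does not depend on a specially designed loss. We use strict complementarity and a rank condition, hypotheses of the kind used for Newton acceleration of ManPG [15, 16].

**Proposition 1.** *Let $h=\mu\|\cdot\|_1$ and $X_*\in\mathcal M$. Suppose that $\nabla f(X_*)+W_*=2X_*\Lambda_*$, where $\Lambda_*$ is symmetric, $W_*\in\partial h(X_*)$, and $|(W_*)_{ij}|<\mu$ off the support of $X_*$. Let $P$ be the coordinate projector onto that support. There are constants $C,C'$ such that the following hold for all $t\in[1/L,t_{\max}]$ and all $X\in\mathcal M$ near $X_*$ with the same support.*

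*(a) If $\Lambda$ is near $\Lambda_*$ and $F(Y(\alpha))\le F(X)$ for some $\alpha\in(0,1]$, then $\|(I-P)(XE)\|\le C\|V\|^2$.*

*(b) Suppose also that $S\mapsto P(X_*S)$ is injective on symmetric matrices, and that some row of $X_*$ has both zero and nonzero entries. If $X$ is not stationary, then some candidate satisfies $\|E\|\le C'\|V\|^2$ and $F(Y(\alpha))>F(X)$ for all $\alpha\in(0,1]$.*

*Proof.* (a) The argument of the soft-thresholding map in (6) is close to $X_*+tW_*$, uniformly in $t$. Hence $X+V$ has the same signs and zeros as $X_*$. The subgradient $W=2X\Lambda-\nabla f(X)-V/t$ agrees with $W_*$ on the support, and off the support it satisfies $|W_{ij}|\le\mu-b$ for a fixed $b>0$. Therefore

$$h(X)=\langle W,X\rangle,\qquad h(Y)\ge\langle W,Y\rangle+b\|(I-P)Y\|\quad\text{for all }Y.$$

Also $(I-P)(X+\alpha U)=-\frac\alpha2(I-P)(XE)$. Lemma 1 and (8) give

$$F(Y(\alpha))-F(X)\ge\frac{\alpha b}2\|(I-P)(XE)\|-\alpha(L+c+3b)\|V\|^2,$$

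which proves (a).

(b) In this neighborhood, $V=-tP(\nabla f(X)+W_*-2X\Lambda)$. Thus $E$ is affine in $\Lambda$, and its linear part has the quadratic form $4t\|P(XS)\|^2$. This form is uniformly positive definite near $X_*$. Moreover, $V=0$ at $(X_*,\Lambda_*)$. It follows that every small symmetric $E$ is attained by some $\Lambda$ near $\Lambda_*$, that $\|V-V^*\|=O(\|E\|)$, and that $V^*\to0$ as $X\to X_*$.

Choose indices with $(X_*)_{ij}=0\ne(X_*)_{il}$, and prescribe

$$E=\frac{2C\|V^*\|^2}{|(X_*)_{il}|}\,(e_je_l^\top+e_le_j^\top).$$

Here $V^*\ne0$ because $X$ is not stationary. As $X\to X_*$, we have $\|V\|/\|V^*\|\to1$ and $|(XE)_{ij}|/\|V\|^2\to2C$. Part (a) completes the proof. ∎

Part (a) applies to any safeguard that guarantees descent. For example, if $(X_*)_{il}$ is the only nonzero entry in its row, descent forces $|E_{lj}|=O(\|V\|^2)$ for all $j\ne l$.

### 5.3. A lower bound for all stepsize rules

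One might hope to keep a loose tolerance by changing or removing the line search. We now rule this out for $\psi=\|\cdot\|_q$ with $1\le q<2$.

Call a nonempty compact set $\mathcal T\subset\mathcal M$ an *$(\eta,v)$-trap* if it has two properties:

- It contains no stationary point.
- For every $X\in\mathcal T$ and $t\in[1/L,t_{\max}]$, some candidate satisfies $\|E\|\le\eta$, $\|U\|\ge v$, and $Y(\alpha)\in\mathcal T$ for all $\alpha\in[0,1]$.

**Theorem 4.** *Let $h(X)=\sum_i\|X_{i\cdot}\|_q$ with $1\le q<2$.*

*(a) For $q=1$, consider $\mathrm{St}(3,2)$ with*

$$f(X)=-\mathrm{Tr}(X^\top AX),\qquad A=\frac14\begin{pmatrix}5&0&2\\0&5&2\\2&2&2\end{pmatrix}\succ0,\qquad L=2\lambda_{\max}(A)=\frac{7+\sqrt{41}}4.$$

*For every $t_{\max}\ge1/L$ and $v\in(0,1/300]$, there is a $(960v^2,v)$-trap.*

*(b) For $1<q<2$, consider $\mathrm{St}(4,2)$ and fix $L$ and $t_{\max}$. There is a constant $C$ such that, for every sufficiently small $v>0$, some linear $f$ has a $(Cv^{2/q},v)$-trap. The gradient of $f$ is bounded independently of $v$.*

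*Consequently, let $\phi$ be nondecreasing with $\limsup_{v\downarrow0}\phi(v)/v^{2/q}=\infty$. Then one of these problems has a starting point with the following property. Whatever rules select $t_k\in[1/L,t_{\max}]$ and $\alpha_k\in[0,1]$, candidates with $\|E_k\|\le\phi(\|V_k\|)$ can be chosen so that $\inf_k\|V_k\|>0$ and no accumulation point is stationary.*

*Proof.* For $a,b\in\mathbb R^2$, define

$$\mathcal X(a,b)=\frac12\begin{pmatrix}a_1+b_1&a_1-b_1\\a_1-b_1&a_1+b_1\\\sqrt2\,a_2&\sqrt2\,a_2\\\sqrt2\,b_2&-\sqrt2\,b_2\end{pmatrix}.$$

This is the block matrix $\left(\begin{smallmatrix}a&0\\0&b\end{smallmatrix}\right)$ multiplied on both sides by fixed orthogonal matrices. Hence $\mathcal X$ is a linear isometry, and the polar map normalizes $a$ and $b$ separately.

Let $u(\theta)=(\cos\theta,\sin\theta)$. We use points and steps of the form

$$X=\mathcal X(u(\theta),u(\varphi)),\qquad V=\mathcal X\big(\tau u'(\theta),\ \tilde\tau u'(\varphi)+\nu u(\varphi)\big),\qquad|\nu|\le\tfrac12.$$

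For these, $\|U\|^2=\tau^2+\tilde\tau^2$ and $\|E\|=2|\nu|$. The trial point has angles

$$\theta+\arctan(\alpha\tau),\qquad\varphi+\arctan\frac{\alpha\tilde\tau}{1+\alpha\nu},\tag{14}$$

with $\nu$ omitted in the projected variant. The matrices $\mathcal X(\lambda u(\theta),\tilde\lambda u(\varphi))$ are normal at $X$. So if $\nabla f(X)+W$ lies in the range of $\mathcal X$, the equation in (7) reduces to

$$\tau=-t\langle\nabla f(X)+W,\partial_\theta X\rangle,\qquad\tilde\tau=-t\langle\nabla f(X)+W,\partial_\varphi X\rangle.\tag{15}$$

(a) Set $\varphi=\tilde\tau=b_2=0$ and delete the zero last row. Only the first equation in (15) remains. Multiplication by $A$ preserves matrices of this form, so the reduction applies to $\nabla f(X)=-2AX$. For $0<\theta\le1/10$, we have $h(X)=2+\sqrt2\sin\theta$ and

$$F(X)=\Phi(\theta):=-\tfrac12+\tfrac34\sin^2\theta+\sqrt2\sin\theta\,(1-\cos\theta).$$

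Differentiating gives

$$\frac{\Phi'(\theta)}{\sin\theta}=\tfrac32\cos\theta+\sqrt2\,(1+2\cos\theta)\tan\tfrac\theta2\in\big[1,\tfrac74\big].\tag{16}$$

Let $\mathcal T$ be the arc $15v\le\theta\le30v$. By (16), it contains no stationary point.

Take $\tau=v$ on the lower half of the arc and $\tau=-v$ on the rest. By (14), all trial points lie in $\mathcal T$. Put $\nu=\cos\theta-\tau\sin\theta-1$. Then

$$\|E\|\le\theta^2+2v\theta\le960v^2.$$

This choice makes the $(1,2)$ and $(2,1)$ entries of $X+V$ zero, while its other four entries are positive. Hence

$$W=\begin{pmatrix}1&w\\w&1\\1&1\end{pmatrix}\in\partial h(X+V)\qquad\text{for all }w\in[-1,1].$$

Since $\langle W,\partial_\theta X\rangle=\sqrt2\cos\theta-(1+w)\sin\theta$, equation (15) reads

$$1+w=\frac{\Phi'(\theta)}{\sin\theta}+\frac{\tau}{t\sin\theta}.$$

The last term has modulus less than $1/4$, because $t>0.29$ and $\sin\theta>14v$. By (16), the solution $w$ lies in $[-1,1]$. Thus $V$ is a candidate.

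(b) Suppose that $a$ and $b$ have positive entries, and put $z=(a_1-b_1)/(a_1+b_1)$. Differentiating row by row gives

$$\nabla h(\mathcal X(a,b))=\mathcal X\big(g_0+d_+(z)e_1,\ g_0+d_-(z)e_1\big),$$

where

$$g_0=(1,2^{1/q-1/2}),\qquad d_\pm(z)=\frac{1\pm|z|^{q-1}\operatorname{sgn}z}{(1+|z|^q)^{1-1/q}}-1.$$

Note that $d_\pm(z)\sim\pm z^{q-1}$ as $z\downarrow0$, and that $d_+(z)<0$ for $z<0$.

For small $\zeta>0$, put $\omega=\zeta^{1-q/2}$, $\kappa=1/(4t_{\max})$ and $g=g_0+\kappa u(\omega)$. Let $f(Y)=-\langle\mathcal X(g,g),Y\rangle$. Then

$$-\nabla F(\mathcal X(a,b))=\mathcal X(g_+(z),g_-(z)),\qquad g_\pm(z)=\kappa u(\omega)-d_\pm(z)e_1.$$

For $j=1,2$, let $\theta_j$ and $\varphi_j$ be the polar angles of $g_+(j\zeta)$ and $g_-(j\zeta)$. As $\zeta\downarrow0$, both vectors tend to $\kappa e_1$. Since $\langle g_\pm(z),u'(\omega)\rangle=d_\pm(z)\sin\omega$, we obtain

$$\theta_j-\omega\sim j^{q-1}\zeta^{q/2}/\kappa,\qquad\omega-\varphi_j\sim j^{q-1}\zeta^{q/2}/\kappa.\tag{17}$$

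Because $q>1$, these differences are $o(\omega)$, and $0<\varphi_2<\varphi_1<\omega<\theta_1<\theta_2$. Let $\mathcal T$ consist of the points with $\theta\in[\theta_1,\theta_2]$ and $\varphi\in[\varphi_2,\varphi_1]$. On $\mathcal T$ we have $z<0$, so

$$\partial_\theta F=\kappa\sin(\theta-\omega)-d_+(z)\sin\theta>0.$$

Thus $\mathcal T$ contains no stationary point.

Given $X\in\mathcal T$ and $t$, choose $j$ with $|\theta_j-\theta|\ge(\theta_2-\theta_1)/2$. Set

$$\tau=t\|g_+(j\zeta)\|\sin(\theta_j-\theta),\qquad\tilde\tau=t\|g_-(j\zeta)\|\sin(\varphi_j-\varphi),$$

and define $\nu$ by

$$(1+\nu)\cos\varphi-\tilde\tau\sin\varphi=\frac{1-j\zeta}{1+j\zeta}\,(\cos\theta-\tau\sin\theta).$$

By (17), each of $\cos\theta-\cos\varphi$, $\tau\sin\theta$ and $\tilde\tau\sin\varphi$ is $O(\omega\zeta^{q/2})=O(\zeta)$, uniformly in $X$ and $t$. Hence $\|E\|=2|\nu|=O(\zeta)$.

Since $\tau,\tilde\tau=o(\omega)$, the coordinates $(a,b)$ of $X+V$ are positive. By the choice of $\nu$, their ratio $z$ equals $j\zeta$. So (15) holds with $W=\nabla h(X+V)$, and $V$ is a candidate.

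For small $\zeta$ we have $t\|g_\pm(j\zeta)\|\le\frac12$ and $|\nu|\le\frac12$. The angles (14) therefore lie between $\theta$ and $\theta_j$, and between $\varphi$ and $\varphi_j$. All trial points thus lie in $\mathcal T$. Finally, (17) and $t\ge1/L$ give $\|U\|\ge|\tau|\ge c_1\zeta^{q/2}$ with $c_1>0$ independent of $\zeta$. Taking $v=c_1\zeta^{q/2}$ proves (b).

For the last assertion, choose $v$ so that $\phi(v)$ exceeds the residual bound of the trap. Start in the trap and use its candidate at every iteration. ∎

**Remark 3.** The traps in (a) approach the point $(e_1,e_2)$, which is a local minimizer with quadratic growth. Indeed, let a column have diagonal entry $x$, other upper entry $y$ and last entry $z$. Its contribution to $F$ exceeds its value at $(e_1,e_2)$ by

$$\tfrac34z^2-\frac{y^2+z^2}{1+x}+(|z|-xz)+(|y|-yz),$$

which is at least $(y^2+z^2)/5$ for $x$ near $1$.

Both constructions extend to all $r\ge2$ and $n\ge r+2$. One appends an identity block and zero rows on which $f$ does not depend.

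## 6. Conclusion

For row-norm penalties, the inner accuracy that ManPG needs is governed by the modulus of smoothness of the row norm. Condition (4) is sufficient, and in the range of Theorem 3 its second inequality is sharp up to an absolute constant. The linear test suggested in [1] is valid on the sphere and, with a suitable constant, for the $\ell_{2,1}$ penalty. For the $\ell_1$ penalty with several columns, a residual test must be quadratic, even if the line search is abandoned.

The results have three limitations. First, Theorems 3 and 4 concern tests on the size of the dual residual. They do not apply to methods that also check model decrease or tighten the tolerance after a failed search, although Proposition 1(a) constrains any method that insists on descent. Second, Theorem 4 uses worst-case inner solutions, and its sparse PCA example lacks strict complementarity. Third, we have not determined the threshold without a line search for an arbitrary row norm.
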